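\documentclass[preprint,pre,12pt]{revtex4-1}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Worst-case accuracy of mean-field formulas for the spectral density
of regular trees with diagonal disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean spectral density of a regular tree with coordination number $K+1$ and i.i.d.\ diagonal disorder can be approximated using a self-consistent Cauchy distribution and its iterations. We determine the worst-case accuracy of this method. For disorder supported in an interval of length $w\geq C\sqrt K$, the largest total variation error of the zeroth order formulas is of exact order $\min(1,w/K)$. The lower bound comes from a comb-like disorder which puts this fraction of the states at energies where no self-consistent Cauchy distribution exists. For the integrated density the error is $O(1/K)$ uniformly over all disorder distributions, and no fixed number of iterations improves this order.
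\end{abstract}

\maketitle

\section{Introduction}

Random operators on trees are among the few disordered systems whose Green functions obey a closed equation. We consider the operator $M=A+\mathrm{diag}(e_i)$, where $A$ is the adjacency matrix of the infinite tree with coordination number $K+1\geq3$ and the $e_i$ are independent with a common distribution $r$, which need not have a density. This operator is the local limit of the same model on large random regular graphs (cf.~\cite{BL}).

Let $z=E+\ii\eta$ belong to the upper half-plane $\HH$, and let $G$ be the diagonal Green function at the root of one branch of the tree. The Schur complement formula gives the tree equation \cite{ATA}
\begin{equation}
G=\frac1{e-W},\qquad W=z+\sum_{j=1}^KG_j ,
\label{te}
\end{equation}
where $e,G_1,\dots,G_K$ are independent and each $G_j$ is distributed as $G$. Neglecting the fluctuations of $W$ leads to the mean-field equation
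\begin{equation}
\tilde x=\int\frac{r(\dd e)}{e-z-K\tilde x}.
\label{mf}
\end{equation}

Bogomolny and Giraud \cite{BG} explained that at real energy $\tilde x$ is the pole of a Cauchy distribution which approximately solves \eqref{te}. In this way they recovered the effective medium approximation (EMA) \cite{SC} and the single defect approximation (SDA) \cite{BM}, introduced a modified EMA (MEMA), and obtained higher orders by iteration. They justified the method by the generalized central limit theorem at large $K$ and tested it numerically, without estimating its error.

Related rigorous results concern more restricted situations. Equation \eqref{mf} is Pastur's equation for deformed Wigner matrices \cite{Pastur}. The first correction in the inverse degree is known for Erd\H{o}s--R\'enyi graphs without diagonal disorder \cite{EM}. A corrected local law holds for deformed sparse matrices whose degree grows as a power of their size, under a stability condition on $r$ \cite{LY}. On the regular tree, Arras and Bordenave \cite{AB} compare $G$ with the clean Green function down to the real axis, for disorder smaller than a small multiple of $\sqrt K$. There are also expansions of the density at strong analytic disorder \cite{Kaminaga} and at low concentration of defects \cite{KP}. We know of no earlier sharp error estimate which is uniform in $r$. The difficulty is that the mean-field spectrum can have arbitrarily many edges and cusps, and Eq.~\eqref{mf} is unstable near each of them.

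Our aim is to find how far the method of \cite{BG} can be pushed. We construct a disorder of width $w\geq C\sqrt K$ for which it misses a fraction of order $\min(1,w/K)$ of the states, and we prove that at zeroth order no disorder of this width is worse, up to a constant factor. Thus the zeroth order densities become exact as $K\to\infty$, uniformly in $r$, if and only if $w=o(K)$. For the integrated density there is no restriction on $r$, and the worst error is of order $1/K$ after any fixed number of iterations.

Section~\ref{density} gives the definitions and the two theorems. Section~\ref{general} collects general properties of the mean-field solution. The example is constructed in Section~\ref{comb} and shown to be optimal in Section~\ref{bounded}. Section~\ref{integrated} treats the integrated density.

\section{Spectral density}\label{density}

Brackets denote the average over disorder, and $\|X\|_p=\langle|X|^p\rangle^{1/p}$. The letters $c,C$ denote positive absolute constants which may change from line to line. The mean spectral measure $\mu$ of $M$ is determined by
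\begin{equation}
m(z)=\int\frac{\mu(\dd t)}{t-z}=\Big\langle\frac1{e-W-G'}\Big\rangle ,
\end{equation}
where $G'$ is one more independent copy of $G$. Put
\begin{equation}
s(\zeta)=K\int\frac{r(\dd e)}{e-\zeta},\qquad h(\zeta)=\zeta-s(\zeta),\qquad
a_p(\zeta)=K\int\frac{r(\dd e)}{|e-\zeta|^p}.
\end{equation}
In terms of $\omega=z+K\tilde x$, Eq.~\eqref{mf} reads $h(\omega)=z$. We always write $v=\im\omega$.

We use the following results of Biane \cite{Biane}, valid for every $r$. The function $\gamma(u)=\inf\{y>0:a_2(u+\ii y)\leq1\}$ is continuous. The function $h$ maps $\Omega=\{u+\ii y:y>\gamma(u)\}$ conformally onto $\HH$ and extends to a homeomorphism of the closures, with inverse $\omega(z)$. Finally, $\tilde x(z)$ is the Stieltjes transform of a probability measure $\mu_{\rm EMA}$ with density $v(E)/(\pi K)$. We call
\begin{equation}
B=\{E\in\mathbb R:v(E)>0\}
\end{equation}
the mean-field band. It is the set of real energies at which \eqref{mf} has a solution in $\HH$, that is, at which the self-consistent Cauchy distribution exists.

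The iterations are defined by
\begin{equation}
G^{(0)}=\tilde x,\qquad W_n=z+\sum_{j=1}^KG^{(n)}_j,\qquad G^{(n+1)}=\frac1{e-W_n},
\end{equation}
so that $W_0=\omega$. For $z=E\in B$, the $n$th iterate of the Cauchy distribution in \cite{BG} is the average of the Cauchy distributions with poles $G^{(n)}$. Two expressions for the density are used there, one based on a site and one on a bond. They are $1/\pi$ times the imaginary parts of
\begin{equation}
m_n^{\rm s}=\Big\langle\frac1{e-W_n-G'^{(n)}}\Big\rangle,\qquad
m_n^{\rm b}=\Big\langle\frac1{1/G^{(n)}-G'^{(n)}}\Big\rangle .
\label{orders}
\end{equation}
For $n=0$ these are the SDA and the MEMA. As functions of $z\in\HH$ they are Stieltjes transforms of probability measures $\mu_n^{\rm s}$ and $\mu_n^{\rm b}$. We call these measures the approximations of order $n$, and count $\mu_{\rm EMA}$ as one more approximation of order zero. For an approximation $\nu$, the Cauchy construction at real energies produces its restriction $\nu|_B$ to the band.

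Let $\|\mu-\nu\|$ be the total variation norm, which for densities is the $L^1$ distance, and let $d(\mu,\nu)=\sup_E|\mu(-\infty,E]-\nu(-\infty,E]|$.

\begin{theorem}\label{T1}
Let $K\geq2$.

(a) For every $w\geq C\sqrt K$ there is a distribution $r$ on $[-w/2,w/2]$ such that, for all approximations $\nu$ of all orders,
\[
\|\mu-\nu|_B\|\geq\mu(\mathbb R\setminus B)\geq c\min(1,w/K).
\]

(b) For every $w\geq0$, every $r$ on $[-w/2,w/2]$ and every approximation $\nu$ of order zero,
\[
\|\mu-\nu|_B\|\leq C\,\frac{w+\sqrt K}{K}.
\]
At order zero both bounds also hold for $\|\mu-\nu\|$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\nu$ be an approximation of order $n\geq0$.

(a) For every $K\geq2$ and every distribution $r$ on $\mathbb R$, $d(\mu,\nu)\leq C(n+1)/K$.

(b) Let $e=\sqrt K\,\mathsf e$, where $\mathsf e$ is a fixed bounded non-constant random variable. Then $\liminf_{K\to\infty}K\,d(\mu,\nu)>0$. If $\mathsf e$ is uniform on $[-l,l]$, this lower limit is at least $c_l/(n+1)$, where $c_l>0$ depends only on $l$.
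\end{theorem}

\section{Mean-field solution and its fluctuations}\label{general}

\subsection{Elementary properties}

We have $\im h(\zeta)=(1-a_2(\zeta))\im\zeta$. Hence any $\zeta\in\HH$ with $\im h(\zeta)\geq0$ lies in $\overline\Omega$ and equals $\omega(h(\zeta))$. At such a point $\re h'>1-a_2\geq0$ and $|h'|\leq2$. In particular $\omega$ is analytic on $B$. For $z\in\HH\cup B$ we obtain
\begin{equation}
a_2(\omega)=1-\frac\eta v,\quad a_3(\omega)\leq\frac1v,\quad a_4(\omega)\leq\frac1{v^2},\quad
|\tilde x|^2\leq\frac{a_2(\omega)}K,\quad|\omega'|\geq\frac12 .
\label{ward}
\end{equation}
If $|\zeta-\omega|\leq v/2$, then $|e-\zeta|\geq|e-\omega|/2$ for all real $e$, so
\begin{equation}
|s'(\zeta)|\leq4,\qquad|s''(\zeta)|\leq\frac{16}v,\qquad\im s(\zeta)\leq6v,\qquad a_3(\zeta)\leq8a_3(\omega).
\label{disc}
\end{equation}
For $X\in\HH$ the triangle inequality gives
\begin{align}
\frac1{|e-X|}&\leq\frac{R(X)}{|e-\omega|},&&\text{where }R(X)=1+\frac{|X-\omega|}{\im X},\label{R}\\
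\im\frac1{e-X}&\geq\frac{0.7\,v}{|e-\omega|^2},&&\text{if }|X-\omega|\leq\frac v{10}.\label{low}
\end{align}
We also need the identity
\begin{equation}
\frac1{e-X}=\frac1{e-\zeta}+\frac{X-\zeta}{(e-\zeta)^2}+\frac{(X-\zeta)^2}{(e-\zeta)^2(e-X)}.
\label{second}
\end{equation}

When built from the same disorder, $G^{(n)}$ converges to $G$ for every $z\in\HH$. Indeed, all these functions are bounded by $1/\eta$, and $|G^{(n+1)}-G|\leq\eta^{-2}\sum_j|G_j^{(n)}-G_j|$. This gives convergence for $\eta>\sqrt K$, and Vitali's theorem extends it to $\HH$. We therefore put $W_\infty=W$ and $G^{(\infty)}=G$.

\subsection{Length of the mean-field curve}

The derivative $\omega'(E)$ measures the instability of Eq.~\eqref{mf}. It can be unbounded, but \emph{for every $r$ on $[-w/2,w/2]$}
\begin{equation}
\int_B|\omega'(E)|\,\dd E\leq2(w+2\sqrt K).
\label{length}
\end{equation}

The integral is the length of the graph of $\gamma$ over $U=\{\gamma>0\}$. The set $U$ lies within distance $\sqrt K$ of the support of $r$. On $U$ we have $K\int r(\dd e)/T=1$ with $T=(e-u)^2+\gamma(u)^2$, and $\gamma$ is smooth by the implicit function theorem. Differentiate twice in $u$. As $T''$ does not depend on $e$,
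\[
T''\int\frac{r(\dd e)}{T^2}=2\int\frac{T'^2\,r(\dd e)}{T^3}\geq0 .
\]
With $S=\sqrt{1+\gamma'^2}$ this says $\gamma\gamma''\geq-S^2$. Therefore
\[
\Big(\frac{\gamma\gamma'}S\Big)'=\frac{\gamma'^2}S+\frac{\gamma\gamma''}{S^3}\geq S-\frac2S\geq S-2 .
\]
The function $\gamma\gamma'/S$ tends to zero at both ends of each component of $U$. Integration gives $\int_US\,\dd u\leq2|U|$, which proves \eqref{length}.

\subsection{Fluctuations away from the real axis}\label{away}

Write $\omega_n=\langle W_n\rangle$ and $\xi_n=W_n-\omega_n$. \emph{There is an absolute constant $\Lambda$ such that, for every $r$, every $z$ with $\eta v\geq\Lambda$ and all $0\leq n\leq\infty$,}
\begin{gather}
|\omega_n-\omega|\leq\frac v{20},\qquad\|\xi_n\|_8\leq C,\qquad
\Big\|\frac1{\im W_n}\Big\|_8\leq\frac3v,\qquad\|R(W_n)\|_4\leq2,\label{A1}\\
\omega_{n+1}=z+s(\omega_n)+\epsilon_n,\qquad|\epsilon_n|\leq Ca_3(\omega),\label{A2}\\
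|\omega_n-\omega|\leq Cn\,a_3(\omega)\quad(n<\infty),\qquad
|\omega_\infty-\omega|\leq Ca_3(\omega)|\omega'(z)|.\label{A3}
\end{gather}

Note that $v^2\geq\Lambda$ and $1/\eta\leq v$. We prove by induction that
\begin{equation}
|\omega_n-\omega|\leq v/20,\qquad\|\xi_n\|_8\leq C_0,\qquad
\PP(\im W_n<v/2)\leq\exp(-v^2/200).
\label{ind}
\end{equation}
Here $C_0$ is fixed below, and $\Lambda$ is then taken large. The case $n=0$ is trivial. Assume \eqref{ind} up to $n$. Since $\im W_n\geq\eta\geq1/v$, the third bound in \eqref{A1} follows, and the fourth is then H\"older's inequality.

By \eqref{R}, $K\langle|G^{(n+1)}|^2\rangle\leq4$. Moreover $|G^{(n+1)}|\leq v$ always, and $|G^{(n+1)}|\leq1$ when $\im W_n\geq v/2$. Hence
\[
K\langle|G^{(n+1)}|^8\rangle\leq\big\langle R(W_n)^2(1+v^6\mathbf 1_{\im W_n<v/2})\big\rangle
\leq4+4v^6\exp(-v^2/400)\leq5 .
\]
For independent centred $X_j$, Rosenthal's inequality states that $\langle|\sum X_j|^8\rangle\leq C(\sum\langle|X_j|^2\rangle)^4+C\sum\langle|X_j|^8\rangle$. It bounds $\|\xi_{n+1}\|_8$ by an absolute constant, which we take as $C_0$.

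Next let $Y=v|e-\omega|^{-2}\mathbf 1_{|W_n-\omega|\leq v/10}$. Chebyshev's inequality and \eqref{ward} give $K\langle Y\rangle\geq0.9(v-\eta)$ and $K\langle Y^2\rangle\leq1$. Since $\exp(-y)\leq1-y+y^2/2$ for $y\geq0$, a sum of $K$ independent copies of $Y$ falls below its mean by $t$ with probability at most $\exp(-t^2/2)$. Take $t=v/10$ and use \eqref{low}. Outside an event of probability $\exp(-v^2/200)$ we get
\[
\im W_{n+1}\geq\eta+0.7(0.8v-0.9\eta)\geq v/2 .
\]

For the mean, $\omega_{n+1}=z+\langle s(W_n)\rangle$. Identity \eqref{second} with $\zeta=\omega_n$ gives \eqref{A2}, because
\[
|\epsilon_n|\leq a_3(\omega_n)\big\langle|\xi_n|^2(1+|\xi_n|/\im W_n)\big\rangle\leq Ca_3(\omega).
\]
To add up these errors we use the hyperbolic quantity $D(\zeta)=|\zeta-\omega|/\sqrt{v\,\im\zeta}$, as in \cite{FHS}. The map $f(\zeta)=z+s(\zeta)$ fixes $\omega$ and satisfies
\[
|f(\zeta)-\omega|^2\leq a_2(\zeta)a_2(\omega)|\zeta-\omega|^2,\qquad\im f(\zeta)\geq a_2(\zeta)\im\zeta .
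\]
Thus $D(f(\zeta))\leq(1-\eta/2v)D(\zeta)$. The function $D$ is $2/v$-Lipschitz on $|\zeta-\omega|\leq v/10$, so
\[
D(\omega_{k+1})\leq\Big(1-\frac\eta{2v}\Big)D(\omega_k)+\frac{Ca_3(\omega)}v,\qquad k\leq n .
\]
It follows that $D(\omega_{n+1})\leq Ca_3(\omega)\min((n+1)/v,2/\eta)\leq2C/\Lambda$. For large $\Lambda$ this closes the induction. It also proves the first bound in \eqref{A3}.

By bounded convergence, \eqref{A1} and \eqref{A2} hold for $n=\infty$. Then $h(\omega_\infty)=z+\epsilon_\infty$ with $|\epsilon_\infty|\leq C/v\leq\eta/2$, so that $\omega_\infty=\omega(z+\epsilon_\infty)$. (Absorbing an error into the spectral parameter is a device from \cite{HT}.) The function $\omega$ is univalent in the disc of radius $\eta$ about $z$. Koebe's growth theorem gives $|\omega(z+\epsilon)-\omega(z)|\leq4|\epsilon||\omega'(z)|$ for $|\epsilon|\leq\eta/2$, which completes the proof of \eqref{A3}.

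\section{Comb-like disorder}\label{comb}

Here we prove Theorem~\ref{T1}(a). It is an old observation that pairs of close impurities create levels of their own \cite{Lifshitz}, which a single-site theory does not describe. We use many kinds of impurities, each so rare that its mean-field band is narrower than the splitting of a pair.

Let $\kappa>0$ be a small absolute constant and $w\geq2\sqrt{K/\kappa}$. Take
\begin{equation}
r=p\sum_{k=0}^{q-1}\delta_{2k}+(1-qp)\,\delta_{-w/2},\qquad
p=\frac\kappa K,\qquad q=\min(K,\lceil w/4\rceil).
\label{rcomb}
\end{equation}
Fix a tooth $t=2k$ of the comb. In the disc $|\zeta-t-1|\leq1/2$,
\begin{equation}
|h'(\zeta)-1|\leq a_2(\zeta)\leq2\kappa\sum_{j=1,3,5,\dots}\frac1{(j-1/2)^2}+\frac{4K}{w^2}\leq\alpha,
\qquad\alpha=10\kappa .
\label{small}
\end{equation}
Choose $\omega=t+1+\ii/10$ and $z=h(\omega)$. For small $\kappa$ we have $0.09\leq\eta\leq0.1$, and $\omega=\omega(z)$. Put
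\[
I_t=[\re z-1/4,\ \re z+1/4].
\]
By \eqref{small}, $\gamma$ vanishes on the segment $[t+1/2,t+3/2]$, and the image of this segment under $h$ contains $I_t$. As $h$ is injective on $\overline\Omega$, the intervals $I_t$ are disjoint from $B$ and from one another.

At this value of $z$ we claim that
\begin{equation}
\|W-\omega\|_2\leq3\sqrt\alpha .
\label{close}
\end{equation}
Take $\kappa$ so small that $3\sqrt\alpha\leq\eta$, and suppose that $W_n$ obeys this bound, as $W_0$ does. Then $\|R(W_n)\|_2\leq2$. By \eqref{R}, $\|\xi_{n+1}\|_2\leq2\sqrt\alpha$ and
\[
|\omega_{n+1}-\omega|=|\langle s(W_n)-s(\omega)\rangle|\leq\alpha\big\langle|W_n-\omega|R(W_n)\big\rangle\leq\sqrt\alpha .
\]
So $W_{n+1}$ obeys the bound too, and \eqref{close} follows in the limit.

Let $o$ be a site and $j$ one of its neighbours. The Green function of the full tree is
\[
G_{oo}=\Big(e_o-X_1-\frac1{e_j-X_2}\Big)^{-1},
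\]
where $X_1,X_2$ are distributed as $W$ and do not depend on $e_o,e_j$. If $e_o=e_j=t$ and $X_1=X_2=\omega$, then
\[
\im G_{oo}=\frac12\,\im\Big(\frac1{t+1-\omega}+\frac1{t-1-\omega}\Big)>5 .
\]
By continuity there is an absolute $\theta>0$ such that $\im G_{oo}\geq4$ whenever $e_o=e_j=t$ and $|X_1-\omega|,|X_2-\omega|\leq\theta$. In that case the spectral measure $\mu_o$ of the site $o$ satisfies
\[
\mu_o(I_t)\geq\eta\,\im G_{oo}-16\eta^2\geq1/5 .
\]

Require in addition that $j$ be the only neighbour of $o$ with energy $t$. The $K+1$ resulting events are disjoint. By \eqref{close} each has probability at least $p^2(1-\kappa-18\alpha/\theta^2)$, which exceeds $p^2/2$ for small $\kappa$. Hence $\mu(I_t)\geq\kappa^2/(10K)$, and
\begin{equation}
\mu(\mathbb R\setminus B)\geq\sum_t\mu(I_t)\geq\frac{\kappa^2}{40}\min\Big(1,\frac wK\Big).
\end{equation}
This proves Theorem~\ref{T1}(a).

Near $I_t$ on the real axis, $\tilde x$ is real, $|\tilde x|\leq\sqrt\alpha$, and $\omega+\tilde x$ stays away from the support of $r$. The functions
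\begin{equation}
m_0^{\rm s}=\frac{s(\omega+\tilde x)}K,\qquad m_0^{\rm b}=\frac{\tilde x}{1-\tilde x^2}
\label{zero}
\end{equation}
therefore have continuous real boundary values there. So the zeroth order measures give no mass to $I_t$, even before restriction to $B$.

\section{Arbitrary bounded disorder}\label{bounded}

We now prove Theorem~\ref{T1}(b). The estimates of Section~\ref{away} stop at $\eta v=\Lambda$, while the density requires $\eta\to0$. We show that in the remaining region the error in the mean-field equation obeys a one-sided bound. By analyticity, this forces it to be small at most energies.

\subsection{A one-sided mean-field equation}\label{onesided}

Let $z\in\HH$ satisfy $v_0\leq v\leq2\sqrt K$, with $v_0$ a large absolute constant. No lower bound on $\eta$ is imposed. Suppose that
\begin{equation}
\PP(|W-\omega|\leq v/10)\geq0.9 .
\label{H}
\end{equation}
\emph{Then the truncated sum $\hat W=z+\sum_jG_j\mathbf 1_{|G_j|\leq1}$ and its mean $\hat\omega$ satisfy}
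\begin{gather}
\PP(\hat W\neq W)\leq C/v^2,\qquad\|\hat W-\hat\omega\|_2\leq C,\qquad|\hat\omega-\omega|\leq v/8,\label{B1}\\
\im h(\hat\omega)\geq\eta-C/v,\qquad K\,\im m(z)\geq\im s(\hat\omega)-C.\label{B2}
\end{gather}

Use \eqref{te} twice, writing $G_j=1/(e_j-W^{[j]})$ with independent copies $W^{[j]}$ of $W$. Call $j$ regular if $|W^{[j]}-\omega|\leq v/10$. Let $\mathcal F$ be the $\sigma$-field generated by $e$, all the $W^{[j]}$, and the $e_j$ with $j$ not regular. Given $\mathcal F$, the remaining $e_j$ are independent with distribution $r$. Put
\[
W_{\mathcal F}=\langle W|\mathcal F\rangle,\qquad\xi=W-W_{\mathcal F},\qquad b=|e-W_{\mathcal F}| .
\]
For regular $j$ we have $|G_j|\leq2/|e_j-\omega|$. So, given $\mathcal F$, $\xi$ is a sum of independent centred terms bounded by $4/v$, with total variance at most $4$. Consequently
\begin{equation}
\langle|\xi|^4|\mathcal F\rangle\leq C .
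\label{fourth}
\end{equation}
Let $\mathcal R$ be the event that at least $K/2$ indices are regular. By \eqref{H} and Hoeffding's inequality, $\PP(\mathcal R^c)\leq\exp(-0.3K)$. On $\mathcal R$, Eqs.~\eqref{low} and \eqref{ward} give
\[
b\geq\im W_{\mathcal F}\geq\eta+0.35(v-\eta)\geq v/3 .
\]

The key step is to bound $\sigma=K\langle b^{-2}\mathbf 1_{\mathcal R}\rangle$. On $\mathcal R\cap\{|\xi|\leq v/6\}$ we have $\im W\geq v/6$ and $|e-W|\leq3b/2$. Thus
\[
\im G\geq Y,\qquad Y=\frac{2v}{27b^2}\,\mathbf 1_{\mathcal R}\,\mathbf 1_{|\xi|\leq v/6}\leq1,
\]
and $K\langle Y\rangle\geq v\sigma/27$ by \eqref{fourth}. By \eqref{te}, $\im W$ stochastically dominates a sum of $K$ independent copies of $Y$. The variance of this sum is at most its mean. If the mean were at least $3v$, Chebyshev's inequality would give $\PP(\im W\geq3v/2)\geq1/2$, contradicting \eqref{H}. Hence $\sigma\leq81$.

On $\mathcal R\cap\{|\xi|\leq b/2\}$ we have $|G|\leq2/b\leq1$. By \eqref{fourth}, $K$ times the probability of the complementary event is at most
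\[
K\exp(-0.3K)+CK\langle b^{-4}\mathbf 1_{\mathcal R}\rangle\leq C/v^2,
\]
where we used $v\leq2\sqrt K$ and $\sigma\leq81$. Therefore
\[
K\,\PP(|G|>1)\leq C/v^2,\qquad K\langle|G|^2\mathbf 1_{|G|\leq1}\rangle\leq C .
\]
These give the first two bounds in \eqref{B1}. Together with \eqref{H} they imply $|\hat\omega-\omega|\leq v/10+C\leq v/8$.

The event $\mathcal A=\{W=\hat W,\ |\hat W-\hat\omega|\leq v/8\}$ is independent of $e$, and $|G|\leq1$ on it. We have $\PP(\mathcal A^c)\leq C/v^2$, so by the Cauchy--Schwarz inequality
\[
|\langle(W-\hat\omega)\mathbf 1_{\mathcal A}\rangle|=|\langle(\hat W-\hat\omega)\mathbf 1_{\mathcal A^c}\rangle|\leq C/v .
\]
As $\im G>0$, we may discard $\mathcal A^c$. Expanding $s$ to second order at $\hat\omega$ and using \eqref{disc}, we find
\[
\im\hat\omega-\eta=K\langle\im G\,\mathbf 1_{|G|\leq1}\rangle
\geq\langle\im s(W)\,\mathbf 1_{\mathcal A}\rangle\geq\im s(\hat\omega)-C/v .
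\]
This is the first bound in \eqref{B2}. For the second, restrict $K\,\im m=\langle\im s(W+G')\rangle$ to $\mathcal A\cap\{|G'|\leq1\}$, an event of probability at least $1-C/v^2$, and use $|s'|\leq4$ and $\im s\leq6v$.

\subsection{Passage to real energies}

Let $\rho$ be the density of the absolutely continuous part of $\mu$, and let $L$ be a large absolute constant. The constants $C$ in this subsection do not depend on $L$. \emph{If $E_0\in B$ and $v(E_0)\geq L|\omega'(E_0)|$, there is an open interval $I\subset B$ containing $E_0$ such that}
\begin{equation}
\int_I\big(v(E)-\pi K\rho(E)\big)_+\dd E\leq C\int_I|\omega'(E)|\,\dd E .
\label{local}
\end{equation}

Put $\omega_*=\omega(E_0)$, $v_*=\im\omega_*\leq\sqrt K$ and $\beta=|h'(\omega_*)|\leq2$, so that $\beta v_*\geq L$. In the disc $\mathcal D$ of radius $\beta v_*/200$ about $\omega_*$, Eq.~\eqref{disc} gives $|h'-h'(\omega_*)|\leq\beta/10$. Hence
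\begin{equation}
|h(\zeta_1)-h(\zeta_2)|\geq0.9\,\beta\,|\zeta_1-\zeta_2|,\qquad\zeta_1,\zeta_2\in\mathcal D .
\label{bilip}
\end{equation}
Define
\[
\ell=\frac{\beta^2v_*}{2000},\qquad Q=\{|E-E_0|<\ell,\ 0<\eta<2\ell\},\qquad z_0=E_0+\ii\ell,
\]
and $I=(E_0-\ell/2,E_0+\ell/2)$. By Rouch\'e's theorem, each $z\in\overline Q$ has an $h$-preimage within $\beta v_*/400$ of $\omega_*$. This preimage is $\omega(z)$. Thus $I\subset B$, and on $\overline Q$ we have $|\omega-\omega_*|\leq v_*/200$ and $1/(2\beta)\leq|\omega'|\leq2/\beta$.

The truncated mean $\hat\omega$ need not be analytic in $z$. We replace it by the function $\chi(z)$ defined by
\begin{equation}
\frac1{\chi-\overline{\omega_*}}=\Big\langle\frac1{W-\overline{\omega_*}}\Big\rangle ,
\label{chi}
\end{equation}
where the bar is complex conjugation. The right-hand side has negative imaginary part, so $\chi$ is analytic in $\HH$. Suppose that a random variable $X\in\HH$ has variance at most $C$, that $\PP(X\neq W)\leq C/v_*^2$, and that $|\langle X\rangle-\omega_*|\leq v_*$. Apply \eqref{second} with $\overline{\omega_*}$ in place of $e$ and $\zeta=\langle X\rangle$. It shows that \eqref{chi} differs from $1/(\langle X\rangle-\overline{\omega_*})$ by at most $C/v_*^3$. Taking reciprocals,
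\begin{equation}
|\chi-\langle X\rangle|\leq C/v_* .
\label{centre}
\end{equation}
At any $z\in Q$ where \eqref{H} holds we can take $X=\hat W$. Equations \eqref{B1}, \eqref{B2} and \eqref{disc} then give, with an absolute constant $C_1$,
\begin{equation}
\im(h(\chi)-z)>-\frac{C_1}{v_*},\qquad K\,\im m\geq\im s(\chi)-C,\qquad\PP(|W-\chi|\leq C)\geq0.9 .
\label{three}
\end{equation}

At $z_0$ we have $\eta v\geq L^2/4000\geq\Lambda$, so Section~\ref{away} applies. Equation \eqref{A1} implies \eqref{H}. Equations \eqref{A2}, \eqref{A3} and \eqref{centre} with $X=W$ give
\begin{equation}
|h(\chi(z_0))-z_0|\leq C/v_*,\qquad|\chi(z_0)-\omega(z_0)|\leq C/(\beta v_*)<1 .
\label{start}
\end{equation}

Let $O$ be the connected component of $\{z\in Q:|\chi-\omega|<1\}$ which contains $z_0$. Then \eqref{H} holds throughout $O$. Indeed, if it holds at $z\in O$, the last bound in \eqref{three} improves it to $\PP(|W-\omega|\leq v/20)\geq0.9$. Since $|\partial_zW|\leq1+K/\eta^2$ for every realization, \eqref{H} then holds in a disc about $z$ whose radius is bounded below on compact sets. So it propagates along every path in $O$.

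The next step adapts the harmonic measure proof of Kolmogorov's inequality for conjugate functions \cite{Katznelson}. Put
\[
\phi(z)=h(\chi(z))-z+\frac{\ii C_1}{v_*},\qquad\psi=\re\frac{2\phi}{\phi+\ii\beta/2}.
\]
By \eqref{three}, $\im\phi>0$ in $O$, so $\psi$ is positive and harmonic there. On $\partial O\cap Q$ we have $|\chi-\omega|=1$ and $\chi\in\mathcal D$. There \eqref{bilip} gives $|\phi|\geq0.9\beta-C_1/v_*>\beta/2$, which means $\psi>1$. Consequently the function equal to $\min(\psi,1)$ in $O$ and to $1$ in $Q\setminus O$ is positive and superharmonic in $Q$. By \eqref{start} its value at $z_0$ is at most $C/(\beta v_*)$.

Fix $0<\eta<\ell/2$ and consider the rectangle $|\re z-E_0|<3\ell/4$, $\eta<\im z<3\ell/2$. Its harmonic measure seen from $z_0$ has density at least $c/\ell$ on $I+\ii\eta$. Superharmonicity therefore gives
\[
|\{E\in I:E+\ii\eta\notin O\}|\leq\frac{C\ell}{\beta v_*}.
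\]
In $O$, Eqs.~\eqref{three} and \eqref{disc} give $K\,\im m\geq\im s(\omega)-C=v-\eta-C$. Elsewhere we use only $\im m\geq0$. Thus
\[
\int_I\big(v-\eta-K\,\im m\big)_+(E+\ii\eta)\,\dd E\leq C\ell+2v_*\frac{C\ell}{\beta v_*}\leq\frac{C\ell}\beta .
\]
As $\eta\to0$, $\im m(E+\ii\eta)\to\pi\rho(E)$ for almost every $E$. Fatou's lemma and $|\omega'|\geq1/(2\beta)$ yield \eqref{local}.

\subsection{Summation over the band}

On the part of $B$ where $v<L|\omega'|$ we have trivially $(v-\pi K\rho)_+\leq L|\omega'|$. Any compact subset of the remaining part is covered by finitely many intervals obeying \eqref{local}, and a minimal subcover contains each point at most twice. With \eqref{length} this gives
\begin{equation}
\int_B(v-\pi K\rho)_+\dd E\leq C\int_B|\omega'|\,\dd E\leq C(w+\sqrt K).
\label{deficit}
\end{equation}

The same bound holds with $\rho$ replaced by the SDA or MEMA density. Indeed, by \eqref{zero}, \eqref{ward} and \eqref{disc}, $Km_0^{\rm s}$ and $Km_0^{\rm b}$ are within $4$ of $K\tilde x$ when $v\geq2$. So the integrand is at most $4\leq8|\omega'|$ on all of $B$.

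Finally, let $\tau$ be a positive measure of mass at most one whose absolutely continuous part has density $\rho_\tau$. Since $\mu_{\rm EMA}$ has mass one, the positive part of $\tau-\mu_{\rm EMA}$ has no more mass than its negative part. Therefore
\[
\|\tau-\mu_{\rm EMA}\|\leq\frac2{\pi K}\int_B(v-\pi K\rho_\tau)_+\dd E .
\]
Apply this to $\mu$, $\nu$ and $\nu|_B$ and use \eqref{deficit}. The triangle inequality completes the proof of Theorem~\ref{T1}.

\section{Integrated density}\label{integrated}

\subsection{Uniform upper bound}

Now $r$ is arbitrary. We need a smoothing inequality in the spirit of \cite{Bai,GT}, adapted so that it requires no regularity of the mean-field spectrum. \emph{Let $\tau$ be a probability measure with Stieltjes transform $m_\tau$, and let $\delta>0$. If}
\begin{equation}
K|m_\tau-\tilde x|\leq\delta\,a_3(\omega)|\omega'|\qquad\text{whenever }\eta v\geq\delta,
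\label{crit}
\end{equation}
\emph{then $d(\tau,\mu_{\rm EMA})\leq22\,\delta/K$.}

Let $F(E)=K(\tau-\mu_{\rm EMA})(-\infty,E]$ and let $\Phi(z)$ be its Poisson integral. Then $\Phi\to0$ as $\im z\to\infty$, and integration by parts gives
\[
\Phi(z_2)-\Phi(z_1)=\frac K\pi\,\im\int_{z_1}^{z_2}(m_\tau-\tilde x)\,\dd z .
\]
Start from a point with $\eta v\geq\delta$ and $\omega=u+\ii v$. Integrate along the path $h(u+\ii y)$, $y\geq v$, which is vertical in the $\omega$-plane. On it the product $\eta v=y^2(1-a_2(u+\ii y))$ increases, so \eqref{crit} applies. The factor $\omega'$ disappears in the change of variables, and
\begin{equation}
|\Phi(z)|\leq\frac\delta\pi\int_v^\infty a_3(u+\ii y)\,\dd y\leq\frac\delta\pi\,a_2(\omega)\leq\frac\delta\pi .
\label{Phi}
\end{equation}
Here we used $\int_v^\infty(t^2+y^2)^{-3/2}\dd y\leq(t^2+v^2)^{-1}$.

Given $E$, choose $\eta$ so that $\eta v=\delta$ at $z=E+(4+\ii)\eta$. This is possible because $\eta\leq v\leq\eta+\sqrt K$. Then $K\mu_{\rm EMA}[E,E+8\eta]\leq17\eta K\,\im\tilde x\leq17\delta$, so $F\geq F(E)-17\delta$ on $[E,E+8\eta]$. This interval has Poisson weight $\vartheta=(2/\pi)\arctan4>0.84$. Hence \eqref{Phi} gives
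\[
\vartheta\,(F(E)-17\delta)-(1-\vartheta)\sup|F|\leq\delta/\pi .
\]
The same argument to the left of $E$ gives this inequality for $-F(E)$. Thus $(2\vartheta-1)\sup|F|\leq(17\vartheta+1/\pi)\delta$, and $\sup|F|\leq22\,\delta$.

It remains to check \eqref{crit}. Let $\eta v\geq\Lambda$. Each of $Km_n^{\rm s}$, $Km_{n+1}^{\rm b}$ and (for $n=\infty$) $Km$ has the form $\langle s(W_n+X)\rangle$, where $X$ is an independent copy of some $G^{(k)}$, $k\leq\infty$. By \eqref{A1} and \eqref{R}, $\|X\|_8\leq3/v$ and $\|X\|_2\leq2\sqrt{a_2/K}$, with $a_p=a_p(\omega)$. Using \eqref{R}, then H\"older's and Jensen's inequalities,
\[
\langle|s(W_n+X)-s(W_n)|\rangle\leq a_2\Big\langle|X|\,R(W_n)\Big(R(W_n)+\frac{|X|}{\im W_n}\Big)\Big\rangle
\leq\frac{12\,a_2^{3/2}}{\sqrt K}\leq12\,a_3 .
\]
Also $\langle s(W_n)\rangle-K\tilde x=\omega_{n+1}-\omega$, which is bounded in \eqref{A3}. For the MEMA, \eqref{zero} gives $K|m_0^{\rm b}-\tilde x|\leq2K|\tilde x|^3\leq2a_3$. Since $|\omega'|\geq1/2$, condition \eqref{crit} holds for $\mu$ with $\delta=C$, and for approximations of order $n$ with $\delta=C(n+1)$. The triangle inequality gives Theorem~\ref{T2}(a).

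\subsection{Lower bound at every order}

Let $e=\sqrt K\,\mathsf e$ and measure all energies in units of $\sqrt K$. In these units $s(\zeta)=\langle(\mathsf e-\zeta)^{-1}\rangle$, $\omega(z)$ and $\tilde x=s(\omega)$ do not depend on $K$, while $W_n=z+K^{-1}\sum_jG_j^{(n)}$. Fix $z\in\HH$ and put
\[
\lambda=s'(\omega),\qquad J=\tfrac12\,s''(\omega)\,(\lambda-\tilde x^2).
\]
By \eqref{ward}, $|\lambda|<1$.

For large $K$, Eq.~\eqref{A3} applies and gives $\omega_n-\omega=O(1/K)$ for each $n\leq\infty$. The summands of $W_n$ are bounded, so $\langle|\xi_n|^3\rangle=O(K^{-3/2})$. We have $\xi_0=0$, and for $1\leq n\leq\infty$
\[
K\langle\xi_n^2\rangle=\langle(G^{(n)})^2\rangle-\langle G^{(n)}\rangle^2\to\lambda-\tilde x^2 .
\]
Expand $\omega_{n+1}=z+\langle s(W_n)\rangle$ by Taylor's formula. The limits $\Delta_n=\lim K(\omega_n-\omega)$ exist, with $\Delta_1=0$ and $\Delta_{n+1}=\lambda\Delta_n+J$ for $1\leq n\leq\infty$. Thus $\Delta_\infty=J/(1-\lambda)$ and $\Delta_{n+1}=(1-\lambda^n)\Delta_\infty$.

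The additional neighbour contributes the same term $\lambda\tilde x/K+o(1/K)$ to $m$, $m_n^{\rm s}$ and $m_{n+1}^{\rm b}$. Consequently
\begin{gather}
\lim_{K\to\infty}K(m-m_n^{\rm s})=\lim_{K\to\infty}K(m-m_{n+1}^{\rm b})=\frac{J\lambda^n}{1-\lambda},\label{limit}\\
\lim_{K\to\infty}K(m-\tilde x)=\Delta_\infty+\lambda\tilde x,\qquad
\lim_{K\to\infty}K(m-m_0^{\rm b})=\Delta_\infty+\tilde x(\lambda-\tilde x^2).\nonumber
\end{gather}
As $z\to\ii\infty$ the three right-hand sides behave as $-\mathrm{Var}(\mathsf e)\,z^{-7-2n}$, $-z^{-3}$ and $-\mathrm{Var}(\mathsf e)\,z^{-5}$, so none vanishes identically. Integration by parts gives, for every $z\in\HH$,
\begin{equation}
d(\mu,\nu)\geq\frac\eta\pi\,|m(z)-m_\nu(z)| .
\label{dual}
\end{equation}
This proves the first statement of Theorem~\ref{T2}(b).

For the uniform distribution on $[-l,l]$ we have $s'(\zeta)=1/(\zeta^2-l^2)$. The band edge corresponds to $\omega_+=\sqrt{1+l^2}$, where $s'=1$ and $s''=-2\omega_+$. The strict Cauchy--Schwarz inequality gives $s(\omega_+)^2<1$. For large $n$ take $\omega=\omega_++(1+\ii)/(2\omega_+n)$. Then
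\[
z=h(\omega)=h(\omega_+)+\frac{\ii}{2\omega_+n^2}+O(n^{-3})\in\HH,\qquad
\lambda=1-\frac{1+\ii}n+O(n^{-2}).
\]
Inserting this into \eqref{limit} and \eqref{dual}, we find for $\nu=\mu_n^{\rm s}$ and $\nu=\mu_{n+1}^{\rm b}$
\begin{equation}
\liminf_{K\to\infty}K\,d(\mu,\nu)\geq\frac{1-s(\omega_+)^2}{2\sqrt2\,\pi\exp(1)}\cdot\frac{1+o(1)}n,\qquad n\to\infty .
\end{equation}
The finitely many remaining orders are covered by the first statement. This completes the proof of Theorem~\ref{T2}.

Equation \eqref{limit} also shows that, at fixed complex energy, the SDA and the first order bond formula have the same leading error. These are the two formulas found in \cite{BG} to be almost indistinguishable at larger $K$. Their agreement is therefore not a measure of their accuracy.

\section{Conclusion}

We have found the worst-case accuracy of the Cauchy approximation for regular trees with i.i.d.\ diagonal disorder. For disorder of width $w\geq C\sqrt K$, the largest total variation error of the zeroth order densities is of order $\min(1,w/K)$. It is attained by the comb \eqref{rcomb}, whose missing states lie outside the band where the Cauchy distribution and its iterates are defined. In particular the error can be of order $K^{-1/2}$ when $w$ is a fixed multiple of the clean bandwidth, and of order one when $w$ is comparable to $K$. For the integrated density, the worst error over all disorder distributions is of order $1/K$ at each fixed order of iteration.

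The constants have not been optimized, so these bounds do not explain the good numerical agreement at $K=2$. The upper and lower bounds of Theorem~\ref{T2} match in $K$ but not in $n$. The optimal dependence on $n$, the density error for $w\ll\sqrt K$, and the case of off-diagonal disorder are not settled here.

\end{document}
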